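# The complexity of generalized coefficient strengthening cuts for bounded mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** With row aggregation and continuous slack variables, the generalized coefficient strengthening (GCS) cuts of Chen, Chen, Yang and Dai are the cuts from disjunctions on one integer variable. For $p$ binary variables, $p$ rounds of such cuts suffice by a theorem of Balas. We determine what replaces this bound when the integer variables range over $\{0,\dots,U\}$. The worst-case number of rounds needed to prove infeasibility is $\Theta(p^{\lceil U/2\rceil})$ for fixed $U$, $\Theta(U^{p-1})$ for fixed $p$, and $2^{\Theta(p)}$ for $U=p$. If each cut may use the integrality of $s$ variables, it is $U^{\Theta(p/s)}$ for $p\ge 4s$ and $U\ge p^2$. The lower bounds hold for a single equation with unit coefficients and a right hand side of large encoding length. In contrast, the number of rounds is always polynomial in $U$ and the input length. Finally, for a fixed feasible program with finite bounds and no objective cutoff, the number of individual cuts needed to reach gap $\varepsilon$ is either $O(\log(1/\varepsilon))$ or $\Theta(\varepsilon^{-1/m})$, for an explicitly given integer $m\le p/2$.

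**Keywords** Mixed integer programming · Cutting plane method · Coefficient strengthening · Lift-and-project rank

## 1 Introduction

We study the mixed integer program (MIP)

$$\min\{c^Tx:\ x\in P,\ x\in\mathbb Z^p\times\mathbb R^{n-p}\},\qquad P=\{x\in\mathbb R^n: Ax\le\beta,\ l\le x\le u\}, \tag{1}$$

with rational data and finite bounds. After a translation, the bounds of the integer variables are integers in $[0,U]$, where $U\ge1$ is an integer.

Chen, Chen, Yang and Dai [1] turned coefficient strengthening into a family of cutting planes, the GCS inequalities. Their generalization matters for variables with more than two values, because it places a disjunction in the interior of the range of a variable. They proposed two further directions: applying these cuts to aggregated rows, as in [2], and understanding their overlap with mixed integer rounding (MIR) cuts. Both lead to the question of how much GCS cuts can achieve under the best possible aggregation.

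Aggregated GCS cuts coincide with the cuts from variable disjunctions (Sect. 2). For binary variables their strength is classical. Sequential convexification reaches the mixed integer hull in $p$ rounds [3,4], and $p$ rounds can be necessary [5]. For bounded general integer variables, Owen and Mehrotra [6] proved convergence in the limit and showed that it need not be finite. Basu, Conforti, Di Summa and Jiang [7] gave feasible instances on which deriving the optimal bound takes infinitely or exponentially many cuts.

More is known when arbitrary split disjunctions are allowed. Convergence and finite rank are treated in [8,9]. Bhardwaj and Narayanan [10] recently proved that the split rank of a pure integer polyhedron is polynomial in its input length. Their proof chooses general split directions and does not apply to GCS cuts.

Our main result extends the bound of Balas to general integer variables for proofs of infeasibility. This includes proofs of optimality in which an objective cutoff is added as a row. For $p\ge2$, the worst-case number of rounds $\rho_1(p,U)$ satisfies

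$$\binom{\lfloor p/2\rfloor-1+\lceil U/2\rceil}{\lceil U/2\rceil}\ \le\ \rho_1(p,U)\ <\ \binom{p+\lceil U/2\rceil}{\lceil U/2\rceil},$$

and we find its exact order when either parameter is fixed (Theorem 1). Thus $p$ rounds still suffice for variables with three values, whereas four values require $\Theta(p^2)$ rounds. In fixed dimension, the number of rounds can match the cost of enumerating all variables but one. The lower bound extends to all cuts that use the integrality of few variables, although one MIR cut refutes the hard instances.

These instances have long right hand sides, and this is essential for a bound superpolynomial in $p$ and $U$. If the relaxation has distance at least $\delta\in(0,1/2]$ from the integer points, then $O(p^2U^3\log(1/\delta))$ rounds suffice (Theorem 2).

Without a cutoff the behaviour is different. Theorem 3 identifies the feasible instances on which convergence is sublinear and gives the exact order of the number of cuts that they require. All results concern the existence of derivations, and we make no claim about the time needed to find them.

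Section 2 describes aggregated GCS cuts. Section 3 treats the worst-case rank, and Sect. 4 proves the polynomial bound. Feasible programs are studied in Sect. 5, and Sect. 6 lists open questions.

We write $I=\{1,\dots,p\}$, $X=P\cap(\mathbb Z^p\times\mathbb R^{n-p})$ and $d(x)=\sum_{j\in I}\operatorname{dist}(x_j,\mathbb Z)$. For a polytope $R$ and $S\subseteq I$, let

$$\operatorname{conv}_S(R)=\operatorname{conv}\{x\in R: x_S\in\mathbb Z^S\},\qquad E_s(R)=\bigcap_{|S|\le s}\operatorname{conv}_S(R).$$

We abbreviate $\operatorname{conv}_{\{j\}}$ to $\operatorname{conv}_j$ and $E_1$ to $E$. One application of $E_s$ is a *round*. It imposes every cut whose validity follows from the integrality of at most $s$ variables. These operators are monotone in $R$. If $R$ has no mixed integer point, its *rank* $\operatorname{rk}_s(R)$ is the least $k\ge0$ with $E_s^k(R)=\emptyset$. We denote by $\rho_s(p,U)$ the supremum of $\operatorname{rk}_s(P)$ over all infeasible programs (1), with any number of continuous variables.

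## 2 Aggregated GCS cuts

We first recall the inequality of [1]. Let $a^Tx\le b$ be a row, and let $\bar\alpha$ be the maximum of $a^Tx$ over the variable bounds. Suppose that $j\in I$, $a_j>0$ and $ra_j<\bar\alpha-b<(r+1)a_j$ for an integer $0\le r<u_j-l_j$. The GCS inequality replaces $a_j$ and $b$ by

$$a_j'=\bar\alpha-b-ra_j,\qquad b'=b-(a_j-a_j')(u_j-r). \tag{2}$$

It is valid on both sides of the disjunction $x_j\le u_j-r-1$ or $x_j\ge u_j-r$ [1, Proposition 2 and Remark 2]. The case $a_j<0$ is symmetric.

An *aggregated GCS cut* for a relaxation $R\subseteq P$ is obtained in three steps. We introduce nonnegative continuous slack variables for inequalities valid on $R$. We then apply (2) to any row valid for the enlarged system, and finally eliminate the slack variables. The next proof follows the argument of Nemhauser and Wolsey [11] relating split and MIR cuts.

**Proposition 1** *Let $R\subseteq P$ be a polytope, let $j\in I$, and let $g$ be an affine function that is negative somewhere on $R$. The following are equivalent.*

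1. *The inequality $g\ge0$ is valid for $\operatorname{conv}_j(R)$.*
2. *For some integer $t$, it is valid for $R\cap\{x_j\le t\}$ and $R\cap\{x_j\ge t+1\}$.*
3. *It is an aggregated GCS cut on the variable $x_j$.*

*Proof* Clearly 3 implies 2, and 2 implies 1. Under 1, the convex set $R\cap\{g<0\}$ has no point with $x_j\in\mathbb Z$. It therefore lies in one strip $t<x_j<t+1$, which gives 2.

Assume 2. Then $l_j\le t<u_j$. Linear programming duality gives $\alpha,\alpha'\ge0$ such that, on $R$,

$$\sigma:=g+\alpha(x_j-t)\ge0,\qquad g+\alpha'(t+1-x_j)\ge0.$$

If a side of the disjunction is empty, a large multiplier works by compactness. Both multipliers are positive, since $g$ is negative somewhere. With the slack variable $\sigma$, the second inequality reads

$$(\alpha+\alpha')x_j-\sigma\le(\alpha+\alpha')t+\alpha'.$$

For this row, $\bar\alpha-b=(\alpha+\alpha')r+\alpha$ with $r=u_j-t-1$. Formula (2) gives $\alpha x_j-\sigma\le\alpha t$, which is $g\ge0$. □

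Hence $E(R)$ is the closure of $R$ under aggregated GCS cuts. From now on, a *cut* is an inequality valid for some $\operatorname{conv}_j(R)$, where $R$ is the current relaxation. An inequality is *derived* once it holds on the current relaxation.

We also need a standard property of faces.

**Lemma 1** *If $\Phi$ is a face of $R$, then $E_s^k(R)\cap\Phi=E_s^k(\Phi)$ for all $k$.*

*Proof* A convex combination of points of $R$ that lies in $\Phi$ uses only points of $\Phi$. Thus $\operatorname{conv}_S(R)\cap\Phi=\operatorname{conv}_S(\Phi)$ for every $S$. It follows that $E_s(\Phi)=E_s(R)\cap\Phi$. This set is a face of $E_s(R)$, so the argument can be repeated. □

Variables fixed at integer values can be deleted without changing the rank.

## 3 The worst-case rank

In this section $V=\lceil U/2\rceil$, unless $V$ is introduced as a parameter.

### 3.1 Upper bounds

We use induction on faces, as is customary for Chvátal–Gomory cuts [12,13]. The second bound also uses the peeling of a grid by concentric spheres, which appears in [14].

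**Proposition 2** *For all $p,U,s\ge1$,*

$$\rho_1(p,U)<\min\left\{\binom{p+V}{V},\ 2\binom{p-1+V}{V}\right\},\qquad \rho_s(p,U)<\left(\frac{sU^2}{4}+2\right)^{\lceil p/s\rceil}.$$

*Proof* Put $\tau_s=1+\rho_s$. If $p=0$ or $U\in\{0,-1\}$, an infeasible program has an empty relaxation, so $\tau_s=1$.

By Lemma 1, after $\rho_1(p-1,U)$ rounds the relaxation misses all hyperplanes $x_j=0$ and $x_j=U$ with $j\in I$. One more round gives $1\le x_j\le U-1$ for all $j\in I$. Another $\rho_1(p,U-2)$ rounds empty the relaxation. Therefore

$$\tau_1(p,U)\le\tau_1(p-1,U)+\tau_1(p,U-2).$$

Pascal's identity gives $\tau_1\le\binom{p+V}{V}$. Starting instead from $\tau_1(1,U)\le2$ gives $\tau_1\le2\binom{p-1+V}{V}$.

For the last bound, fix $S\subseteq I$ with $|S|=\min\{s,p\}$ and let $\chi(x)=\sum_{j\in S}x_j(U-x_j)$. Suppose that $\chi\ge t$ on the current relaxation $R$, for an integer $t$. This confines $x_S$ to a Euclidean ball. Each $z\in\mathbb Z^S$ with $\chi(z)=t$ is an extreme point of the ball, so $R\cap\{x_S=z\}$ is a face of $R$. All these faces disappear within $\rho_s(p-|S|,U)$ rounds. Since $\chi$ is concave and integral on $\mathbb Z^S$, the next round gives $\chi\ge t+1$.

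As $0\le\chi\le sU^2/4$, we obtain $\tau_s(p,U)\le(sU^2/4+2)\,\tau_s(p-|S|,U)$. □

### 3.2 A single equation of large rank

The first argument above clears the boundary of the box completely before it moves inward. We now show that no derivation can do much better. For $b\in\mathbb Z$ and a rational $0<\delta\le1/2$, consider the following variant of Jeroslow's example [15]:

$$M(p,U,b)=\Big\{x\in[0,U]^p:\ \sum_{j=1}^px_j=b+\delta\Big\}.$$

All variables are integer variables. The single rounding cut $\sum_jx_j\le b$ proves infeasibility.

The key observation is that, for small $\delta$, no point of the inner box can be cut off while the outer faces survive.

**Proposition 3** *Let $U\ge2$ and $M=M(p,U,b)$. Let $k\ge0$ be an integer with $\delta\le(3pU)^{-k}$. Suppose that every face $\Phi$ of $M$ obtained by fixing at most $s$ variables at $0$ or $U$ satisfies $\operatorname{rk}_s(\Phi)\ge k$. Then*

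$$\operatorname{rk}_s(M)\ge k+\operatorname{rk}_s\big(M\cap[1,U-1]^p\big).$$

*Proof* If $M\cap[1,U-1]^p$ is empty, the claim is part of the hypothesis. Otherwise it suffices to show that $E_s^k(M)$ contains this set. Put

$$\theta_i=(3pU)^{-i},\qquad K_i=M\cap[1-\theta_i,\,U-1+\theta_i]^p.$$

We prove $K_i\subseteq E_s^i(M)$ for $0\le i\le k$. This holds for $K_0=M$. Let $1\le i\le k$, and assume that $R=E_s^{i-1}(M)$ contains $K_{i-1}$. Fix a vertex $v$ of $K_i$ and a set $S$ with $|S|\le s$. We must show that $v\in\operatorname{conv}_S(R)$.

At least $p-1$ coordinates of $v$ equal $1-\theta_i$ or $U-1+\theta_i$. By the equation, the remaining coordinate is within $(p-1)\theta_i+\delta\le p\theta_i$ of an integer. Set $\eta=p\theta_i\le1/6$. Then there is an integer point $z\in[1,U-1]^p$ with $\|v-z\|_\infty\le\eta$.

Since $i-1<k$, the hypothesis implies that $R$ contains a point with $x_S=\omega$ for every $\omega\in\{0,U\}^S$. Hence $\operatorname{conv}_S(R)$ projects onto all of $[0,U]^S$. Choose $y\in\operatorname{conv}_S(R)$ with

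$$y_S=z_S+\frac{v_S-z_S}{\eta},\qquad\text{and put}\qquad w=\frac{v-\eta y}{1-\eta}.$$

Then $w_S=z_S$ and $\sum_jw_j=b+\delta$. Moreover,

$$\|w-v\|_\infty=\frac{\eta}{1-\eta}\|v-y\|_\infty\le2pU\theta_i\le\theta_{i-1}-\theta_i.$$

Thus $w\in K_{i-1}\subseteq R$, and $v=(1-\eta)w+\eta y\in\operatorname{conv}_S(R)$. □

**Proposition 4** *Let $q,V,T\ge1$ be integers with $2sq\le p$ and $2V-1\le U$, and let $\delta\le(3pU)^{-T}$. Then*

$$\kappa(q,V):=\operatorname{rk}_sM\big(2sq,\ 2V-1,\ sq(2V-1)\big)\ \ge\ \min\left\{T,\binom{q-1+V}{V}\right\}.$$

*Proof* The polytope is nonempty, so $\kappa(1,V)\ge1$.

For $V=1$ we use the familiar averaging argument for binary programs. We claim that if $ks\le\min\{b,p'-1-b\}$, then the *center* of $M(p',1,b)$, whose coordinates all equal $\gamma=(b+\delta)/p'$, survives $k$ rounds. This is clear for $k=0$.

For $k\ge1$ and $|S|\le s$, fix each variable of $S$ at $1$ with probability $\gamma$, and at $0$ otherwise. Every resulting face satisfies the condition for $k-1$, so its center survives $k-1$ rounds. The mean of these centers has value $\gamma$ on $S$, has equal coordinates outside $S$, and satisfies the equation. It is therefore the original center, which proves the claim. Taking $p'=2sq$, $b=sq$ and $k=q-1$ gives $\kappa(q,1)\ge q$.

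Now let $q,V\ge2$. A face with at most $s$ variables fixed at bounds contains a face with exactly $s$ variables fixed at $0$ and $s$ fixed at $2V-1$. That face is the instance with parameters $(q-1,V)$. The intersection with the inner box is an integer translate of the instance with parameters $(q,V-1)$. Proposition 3 yields

$$\kappa(q,V)\ge\min\{T,\kappa(q-1,V)\}+\kappa(q,V-1).$$

Induction and Pascal's identity finish the proof. □

**Theorem 1** *Let $V=\lceil U/2\rceil$ and $p\ge2s$. Then*

$$\binom{\lfloor p/(2s)\rfloor-1+V}{V}\le\rho_s(p,U)\le\rho_1(p,U)<\binom{p+V}{V}. \tag{3}$$

*Moreover,*

1. *$\rho_s(p,U)=\Theta(p^{\lceil U/2\rceil})$ for fixed $U$ and $s$;*
2. *$\rho_1(p,p)=2^{\Theta(p)}$;*
3. *$\rho_s(p,U)=U^{\Theta(p/s)}$, with absolute constants, if $p\ge4s$ and $U\ge p^2$;*
4. *$\rho_1(p,U)=\Theta(U^{p-1})$ for fixed $p$.*

*Proof* Put $q=\lfloor p/(2s)\rfloor$. Proposition 2, together with Proposition 4 for large $T$, gives (3). Statements 1 and 2 follow.

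In statement 3 we have $q\ge2$, and hence $p/(6s)\le q-1\le p/2$. The lower bound in (3) is at least

$$\big(V/(q-1)\big)^{q-1}\ge(U/p)^{q-1}\ge U^{p/(12s)}.$$

The last bound of Proposition 2 is at most $U^{6p/s}$.

The upper bound in statement 4 is also in Proposition 2. For the lower bound, take $\delta=(3pU)^{-T}$ with $T=\binom{p+V}{V}$. Then $T$ exceeds all ranks considered below. For $p'\le p$ and integers $0\le W\le U/2$, let $\mu(p',W)=\operatorname{rk}_1M(p',2W,p'W)$.

For $p'=2$ and $W\ge1$, the polytope is a segment on which $x_1$ has a range of length $2W-\delta$. While this length is at least $2$, a round shortens the range by at most $1$ at each end. Hence $\mu(2,W)\ge W$.

Let $p'\ge3$, $W\ge1$ and $W'=\lfloor W/2\rfloor$. Fixing one variable at a bound gives $M(p'-1,2W,b)$ with $b\in\{(p'-2)W,\ p'W\}$. In both cases

$$(p'-1)W'\le b\le(p'-1)(2W-W').$$

So some integer point of $[W',2W-W']^{p'-1}$ has coordinate sum $b$. The box of radius $W'$ around it cuts out an integer translate of $M(p'-1,2W',(p'-1)W')$. Proposition 3 now gives

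$$\mu(p',W)\ge\mu(p'-1,\lfloor W/2\rfloor)+\mu(p',W-1).$$

Summing over $W$ and using induction on $p'$, we obtain $\mu(p,\lfloor U/2\rfloor)=\Omega(U^{p-1})$. □

## 4 A polynomial bound in terms of the data

We next show that the rank is small whenever the data are short. The proof tracks a curved potential function, as does the proof in [10]. Our potential is separable, so that variable disjunctions can act on it, and it takes integer values at integer points. Define

$$\psi(t)=\min_{a\in\{0,\dots,U\}}\big(a^2+(U-2a)t\big),\qquad \phi(x)=\sum_{j\in I}\psi(x_j).$$

On $[0,U]$ we have $\psi(t)=t(U-t)+\operatorname{dist}(t,\mathbb Z)^2$. Thus $0\le\phi\le pU^2/2$ on the box, and $\phi(x)$ is an integer when $x_I$ is integral. Also, $\phi$ is $U$-Lipschitz in $x_I$ for the $\ell_1$ norm.

**Lemma 2** *Let $g$ be affine with $g\le\phi$ on a polytope $R\subseteq P$. Then $g+d\le\phi$ holds on $E^p(R)$. This constraint can also be derived from $R$ with at most $p(U+1)^p$ cuts.*

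*Proof* On $[0,U]$, the function $\psi(t)-\operatorname{dist}(t,\mathbb Z)$ interpolates $t(U-t)$ linearly between consecutive integers, so it is concave. Consequently

$$\phi_j(x)=\phi(x)-\sum_{i\le j}\operatorname{dist}(x_i,\mathbb Z)$$

is, on the box, a minimum of at most $(U+1)^p$ affine functions. It equals $\phi_{j-1}$ wherever $x_j\in\mathbb Z$. Hence, once $g\le\phi_{j-1}$ has been derived, each linear inequality of the system $g\le\phi_j$ is a cut on $x_j$. Apply this for $j=1,\dots,p$. □

**Theorem 2** *Suppose that $d(x)\ge\delta$ for all $x\in P$, where $0<\delta\le1/2$. Then*

$$\operatorname{rk}_1(P)\le4p^2U^3\lceil\log_2(1/\delta)\rceil.$$

*In particular, the rank of an infeasible program (1) is bounded by a polynomial in $U$ and its encoding length.*

*Proof* Define

$$\lambda_0=0,\qquad\lambda_{i+1}=\lambda_i+\max\left\{\delta,\ \frac{\operatorname{dist}(\lambda_i,\mathbb Z)}{U+1}\right\}.$$

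We show that $\phi\ge\lambda_i$ on $E^{pi}(P)$. This is true for $i=0$. Assume it for $i$, and let $x\in E^{p(i+1)}(P)$. By Lemma 2,

$$\Delta:=\phi(x)-\lambda_i\ge d(x)\ge\delta.$$

Rounding $x_I$ shows that $\phi(x)$ is within $Ud(x)\le U\Delta$ of an integer. Thus $\operatorname{dist}(\lambda_i,\mathbb Z)\le(U+1)\Delta$, and $\phi(x)\ge\lambda_{i+1}$.

Let $L=\lceil\log_2(1/\delta)\rceil$. We count the terms $\lambda_i$ in an interval $[t,t+1)$ with $t\in\mathbb Z$. For $1\le a<L$, the points whose distance from $\mathbb Z$ lies in $(2^{-a-1},2^{-a}]$ form two intervals of length $2^{-a-1}$. There the step exceeds $2^{-a-1}/(U+1)$, so each interval contains at most $U+1$ terms. At most three further terms have distance at most $2^{-L}\le\delta$ from $\mathbb Z$. The total is at most $2(L-1)(U+1)+3\le4UL$.

Hence $\lambda_i\ge pU^2$ for $i=4pU^3L$. Since $\phi\le pU^2/2$, the set $E^{pi}(P)$ is empty.

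Finally, suppose that $X=\emptyset\ne P$. For each integer point $z\in[0,U]^p$, the minimum of $\|x_I-z\|_1$ over $P$ is the positive value of a linear program of polynomial size. So $\delta$ can be chosen with $\log(1/\delta)$ polynomial in the input length. □

*Remark 1* The logarithm cannot be removed. We have $d\ge\delta$ on the polytopes of Proposition 4. For $\delta=(3pU)^{-T}$ their rank is at least $T=\log(1/\delta)/\log(3pU)$, for every $T$ up to the binomial coefficient in that proposition.

*Remark 2* Let (1) have optimal value $c^*$, and let $\varepsilon=2^{-k}$ with $k\ge1$. After the cutoff $c^Tx\le c^*-\varepsilon$ is added, Theorem 2 gives a refutation whose number of rounds is polynomial in $U$, $k$ and the input length.

## 5 The number of cuts without a cutoff

Now fix a feasible program (1) with optimal value $c^*$. Put

$$Q=\operatorname{conv}X,\quad f(x)=c^Tx-c^*,\quad F=Q\cap\{f=0\},\quad Z=\{x_I:x\in X\cap F\}.$$

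Let $N(\varepsilon)$ be the least number of cuts, and $K(\varepsilon)$ the least number of rounds of $E$, that derive $f\ge-\varepsilon$ from $P$. By monotonicity, $K(\varepsilon)\le N(\varepsilon)$. In this section all constants may depend on the program.

### 5.1 The exponent

For $z\in Z$, start from $J_0=I$ and define for $i\ge0$

$$\begin{aligned}
B_i&=\{x\in\mathbb R^n:x_j=z_j\text{ for all }j\in J_i\},\\
H_i&=\text{the smallest face of }F\text{ containing }F\cap B_i,\\
J_{i+1}&=\{j\in I:x_j\text{ is constant on }H_i\}.
\end{aligned}$$

Since $H_i\subseteq B_{i+1}$, the sets $H_i$ and $B_i$ increase and the sets $J_i$ decrease. Thus we fix the integer variables at an optimal solution and release them in stages.

Let $m(z)$ be the first $i$ for which $f$ takes a negative value on $P\cap B_i$, with $m(z)=\infty$ if there is none. Set $m=\min_{z\in Z}m(z)$. Since $P\cap B_0\subseteq X$, we have $m\ge1$.

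**Theorem 3** *For a fixed feasible program (1), the following hold as $\varepsilon\to0$.*

1. *If $m<\infty$, then $m\le p/2$, and both $N(\varepsilon)$ and $K(\varepsilon)$ are $\Theta(\varepsilon^{-1/m})$.*
2. *If $m=\infty$, then $N(\varepsilon)=O(\log(1/\varepsilon))$.*

*Every integer $1\le m\le p/2$ occurs for a pure integer program with $U=2$.*

The theorem follows from Propositions 5–7 and Example 1. For a given $z$, write $\nu_i(x)=\max_{j\in J_i}|x_j-z_j|$, with $\nu_i=0$ if $J_i$ is empty.

**Lemma 3** *The set $B_i$ meets the relative interior of $H_i$. There are a constant $\Lambda>0$ and, for all $z$ and $i$, linear combinations $\ell_i$ of the functions $x_j-z_j$, $j\in J_i$, such that*

$$h_i:=\Lambda f+\ell_i\ge\nu_{i+1}\quad\text{on }Q.$$

*Proof* Map $F$ by $x\mapsto(x_j-z_j)_{j\in J_i}$, and let $G$ be the smallest face of the image containing $0$. Choose a linear function that is nonnegative on the image and vanishes there exactly on $G$. Let $\ell_i$ be its composition with the map.

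The zero set of $\ell_i$ on $F$ is a face that contains $F\cap B_i$ and maps onto $G$. Its relative interior meets $B_i$, because $0$ lies in the relative interior of $G$. So this face is $H_i$.

Since $\nu_{i+1}=0$ on $H_i$, we can scale $\ell_i$ so that $\ell_i\ge\nu_{i+1}$ at all vertices of $F$. Only finitely many pairs $(z,J_i)$ occur, so one large $\Lambda$ gives all the inequalities at the other vertices of $Q$. Convexity of $\nu_{i+1}$ extends them to $Q$. □

### 5.2 The lower bound

**Proposition 5** *If $m<\infty$, then $m\le p/2$ and $K(\varepsilon)=\Omega(\varepsilon^{-1/m})$.*

*Proof* Fix $z$ with $m(z)=m$. For $i<m$, choose $w_i\in B_i$ in the relative interior of $H_i$. Choose $w_m\in P\cap B_m$ with $f(w_m)<0$.

We first show that $|J_i\setminus J_{i+1}|\ge2$ for $i<m$. If $J_{i+1}=J_i$, the sequence is constant from $i$ on, which contradicts the definition of $m$.

Suppose that $J_i\setminus J_{i+1}=\{j\}$. Then $x_j$ is not constant on $H_i$ and equals $z_j$ at $w_i$, so $H_i$ has points on both sides of $x_j=z_j$. Hence, for each $y\in P\cap B_{i+1}$, some convex combination of $y$ and a point of $H_i$, with positive weight on $y$, lies in $P\cap B_i$. This gives $f(y)\ge0$. If $y\in F$, it also gives $y\in H_i$, because $H_i$ is a face. Thus $i+1<m$ and $H_{i+1}=H_i$, so $J_{i+2}=J_{i+1}$, again a contradiction. Therefore $m\le p/2$.

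For $i<m$ and $j\in I$, choose a vector $v_{ij}$ parallel to $H_i$ whose $j$th coordinate is $(w_{i+1})_j-z_j$. If $j\in J_{i+1}$, the zero vector works. Otherwise such a vector exists because $x_j$ is not constant on $H_i$. Take $\Gamma>0$ so large that $w_i\pm v_{ij}/\Gamma\in H_i$ for all $i$ and $j$. Define weights by $a_m(k)=1$ and

$$a_i(0)=0,\qquad a_i(k)=a_i(k-1)+2\Gamma a_{i+1}(k)\qquad(i<m,\ k\ge1).$$

Then $a_i(k)=\Theta(k^{m-i})$.

We use homogeneous coordinates, writing $\hat w=(w,1)$ for points and $\hat v=(v,0)$ for directions. We claim that $Y_k=\sum_{i\le m}a_i(k)\hat w_i$ represents a point of $E^k(P)$. This holds for $Y_0=\hat w_m$.

For $k\ge1$, fix $j\in I$ and put $b_i=\frac12(a_i(k-1)+a_i(k))\le a_i(k)$. By the choice of $\Gamma$, both vectors

$$W^\pm=\sum_{i<m}\big(\Gamma a_{i+1}(k)\,\hat w_i\pm b_{i+1}\hat v_{ij}\big)$$

represent points of $Q$. We have $Y_k=(Y_{k-1}+W^-)+W^+$ and

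$$Y_{k-1}+W^-=b_0\hat w_0+\sum_{i<m}b_{i+1}(\hat w_{i+1}-\hat v_{ij}).$$

By induction, the left side represents a point of $E^{k-1}(P)$. The right side shows that this point has $x_j=z_j$. Hence the point represented by $Y_k$ lies in $\operatorname{conv}_j(E^{k-1}(P))$ for every $j$, which proves the claim.

The value of $f$ at this point is $f(w_m)/\sum_ia_i(k)=-\Theta(k^{-m})$. □

### 5.3 Matching derivations

Hoffman's bound [16] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation. We apply it to $P\cap B_i$, where $f\ge0$ for $i<m$. This gives a constant $C\ge1$ such that, for all $z\in Z$ and $i<m$,

$$f\ge-C\nu_i,\qquad h_i\ge-C\nu_i,\qquad|\ell_i|\le C\nu_i\qquad\text{on }P. \tag{4}$$

Integer points outside $Z$ have distance bounded away from zero from the projection of $P\cap\{f\le0\}$. After enlarging $C$, we therefore also have

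$$\min_{z\in Z}\|x_I-z\|_\infty\le Cd(x)\qquad\text{for }x\in P\text{ with }f(x)\le0. \tag{5}$$

**Lemma 4** *Let $0<\eta\le1$, and let $g$ be affine.*

1. *If $g\le d$ on a polytope $R\subseteq P$, then $O(1/\eta)$ cuts derive $g\le\eta$ from $R$. The constant depends only on $p$ and $U$.*
2. *If $g$ is fixed and $g\le0$ on $Q$, then $O(1/\eta)$ cuts derive $g\le\eta$ from $P$.*

*Proof* For statement 1, Lemma 2 turns $ig\le\phi$ into $(i+1)g\le\phi$. Start with $i=0$ and repeat $\lceil pU^2/(2\eta)\rceil$ times.

For statement 2, round $x_I$ to a nearest integer point $z$. If $P$ has a point with integer part $z$, Hoffman's bound gives $g(x)\le O(d(x))$. Otherwise $d(x)$ is bounded away from zero, and the same estimate holds. Now apply statement 1 to a multiple of $g$. □

The next lemma rotates a valid inequality around $B_i$.

**Lemma 5** *Let $R\subseteq P$ be a polytope and $\sigma,L>0$. Let $g_0$ be affine, with $g_0\ge0$ on $R$ and $g_0\ge\sigma$ on $R\cap\{\nu_i\ge1\}$.*

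1. *At most $2p$ cuts derive $g_0\ge(\sigma/U)\nu_i$.*
2. *Let $g_1$ be affine, with $g_1\ge g_0-L\nu_i$ on $R$ and $g_1\ge\sigma$ on $R\cap\{\nu_i\ge1\}$. Then at most $2p\lceil LU/\sigma\rceil$ cuts derive $g_1\ge0$.*

*Proof* For $j\in J_i$, the two inequalities $g_0\ge\pm(\sigma/U)(x_j-z_j)$ hold at all points of $R$ with $x_j\in\mathbb Z$. This proves statement 1.

For statement 2, put $g_t=(1-t)g_0+tg_1$ for $t\in[0,1]$, and let $k=\lceil LU/\sigma\rceil$. Once $g_t\ge0$ is derived, statement 1 gives $g_t\ge(\sigma/U)\nu_i$. Then $g_{t+1/k}\ge g_t-L\nu_i/k\ge0$. Repeat this $k$ times. □

**Proposition 6** *If $m<\infty$, then $N(\varepsilon)=O(\varepsilon^{-1/m})$.*

*Proof* We show for $k=1,\dots,m$ that $O(1/\eta)$ cuts derive $f\ge-\eta^k$, for all $0<\eta\le\min\{1,1/\Lambda\}$. The case $k=1$ is Lemma 4.

Let $2\le k\le m$. By induction and by Lemmas 3 and 4, $O(1/\eta)$ cuts give

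$$f\ge-\eta^{k-1}/4,\qquad h_i\ge\nu_{i+1}-\eta/4\qquad(z\in Z,\ 0\le i\le k-2). \tag{6}$$

Fix $z$, and define $\pi_{-1}=1$ and $\pi_i=h_i+\eta\pi_{i-1}$. By (6), $\pi_0\ge0$. For $1\le i\le k-1$, once $\pi_{i-2}\ge0$ is derived, (6) implies

$$\pi_{i-1}\ge3/4\qquad\text{wherever }\nu_i\ge1. \tag{7}$$

*Step 1.* For $i=1,\dots,k-2$ in turn, apply Lemma 5 with $g_0=\eta\pi_{i-1}$ and $g_1=\pi_i$. By (4), (6) and (7), we may take $L=C$ and $\sigma=\eta/2$. Thus $O(1/\eta)$ cuts derive $\pi_i\ge0$. The same argument for $i=k-1$, with $f$ in place of $h_i$, derives

$$f+\eta\pi_{k-2}\ge0.$$

*Step 2.* Suppose that $g_0=f+\eta^a\pi_i\ge0$ has been derived, where $a,i\ge1$ and $a+i=k-1$. Put

$$g_1=g_0-\eta^a\ell_i=(1+\Lambda\eta^a)f+\eta^{a+1}\pi_{i-1}.$$

By (6), $f\ge-\eta^{a+1}/4$. Wherever $\nu_i\ge1$ we have $\pi_{i-1}\ge3/4$ and $\pi_i\ge\eta/2$, so both $g_0$ and $g_1$ are at least $\sigma=\eta^{a+1}/4$ there. Lemma 5 with $L=C\eta^a$ derives $g_1\ge0$ using $O(1/\eta)$ cuts. As $\pi_{i-1}\ge0$, this implies $f+\eta^{a+1}\pi_{i-1}\ge0$. Repeating the step, we arrive at

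$$f+\eta^{k-1}(\Lambda f+\ell_0+\eta)\ge0. \tag{8}$$

*Step 3.* Derive (8) for every $z\in Z$, and put $g=-f-\eta^k$. At a point with $g>0$ we have $f<0$, so (8) gives $g\le\eta^{k-1}\ell_0$ for every $z$. By (4) and (5), $g\le C^2\eta^{k-1}d$ on the whole relaxation. Lemma 4 then derives $g\le\eta^k$ with $O(1/\eta)$ cuts. Hence $f\ge-2\eta^k$, and replacing $\eta$ by $\eta/2$ completes the induction. □

**Proposition 7** *If $m=\infty$, then $N(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof* For each $z\in Z$, choose $i$ with $J_{i+1}=J_i$ and drop this index from $h_i$, $\ell_i$ and $\nu_i$. Then $h\ge\nu$ on $Q$. By Lemma 4, a constant number of cuts gives $h\ge\nu-1/4$ for every $z$. In particular, $h\ge3/4$ wherever $\nu\ge1$. Put $\gamma=1/(2UC)$.

Suppose that $h+\eta\ge0$ has been derived, starting with $\eta=1/4$. Lemma 5 and (4) give

$$h+\eta\ge\nu/(2U)\ge\gamma\max\{-h,-f\}.$$

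So $\eta$ can be replaced by $\eta/(1+\gamma)$. After $O(\log(1/\varepsilon))$ cuts, the displayed inequality holds with $\eta\le\gamma\varepsilon$. With $g=-f-\varepsilon$ and $\theta=1/\gamma$, we then have

$$g\le\theta h\qquad\text{for every }z\in Z. \tag{9}$$

Now assume (9) for some $\theta>0$. Wherever $g>0$ we have $f<0$ and $h\le\ell$. Thus $g\le C^2\theta d$ by (4) and (5). Lemma 4 derives $g\le\theta/4$ with a number of cuts independent of $\theta$ and $\varepsilon$.

Consequently $\theta h-g\ge\theta/2$ wherever $\nu\ge1$, and Lemma 5 derives

$$\theta h-g\ge\theta\nu/(2U)\ge\theta\gamma\ell\ge\theta\gamma(h+\Lambda g).$$

This is (9) with $\theta$ replaced by $\theta(1-\gamma)/(1+\theta\gamma\Lambda)\le(1-\gamma)\theta$. After $O(\log(1/\varepsilon))$ repetitions we have $g\le\varepsilon$, that is, $f\ge-2\varepsilon$. Rescaling $\varepsilon$ gives the claim. □

### 5.4 Examples

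*Example 1* Let $k\ge1$. Take integer variables $x_1,y_1,\dots,x_k,y_k\in[-1,1]$ with unit vectors $e_i,e_i'$, and put $e_0=e_0'=0$. Minimize $y_k-x_k$ over the convex hull $P$ of the points

$$v_i^+=e_i+e_i'+e_{i-1},\qquad v_i^-=-e_i-e_i'-e_{i-1}'\quad(1\le i\le k),\qquad w=\tfrac12(e_k-e_k').$$

A convex combination with weights $\lambda_i^\pm$ and $\omega$ satisfies

$$\begin{aligned}
x_i-y_i&=\lambda_{i+1}^++\lambda_{i+1}^-, & x_i&=\lambda_i^+-\lambda_i^-+\lambda_{i+1}^+\qquad(i<k),\\
x_k-y_k&=\omega, & x_k&=\lambda_k^+-\lambda_k^-+\omega/2.
\end{aligned}$$

The weights are thus determined by the point, so $P$ is a simplex. An integer point has $\omega=0$ and lies on an edge $[v_i^-,v_i^+]$. It follows that $Z$ consists of $0$ and the points $v_i^\pm$, and that $F$ is the facet opposite $w$.

At a vertex of $F$ we have $J_1=J_0$, so $m(z)=\infty$. At $z=0$, induction shows that $B_i$ is spanned by the first $i$ pairs of unit vectors and that $H_i=\operatorname{conv}\{v_a^\pm:a\le i+1\}$ for $i<k$. The objective vanishes on $B_{k-1}$, while $w\in B_k$. Hence $m=k$ with $p=2k$. Larger values of $p$ are obtained by adding fixed variables.

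*Example 2* Maximize $x_1+x_2$ over the set of [1, Example 1], given by

$$2.7x_1+2.2x_2\le11,\qquad x_1\in\{0,\dots,3\},\qquad x_2\in\{0,\dots,4\}.$$

The optimal face is the segment from $(0,4)$ to $(3,1)$, and the LP value lies strictly between $4$ and $5$. At $z=(1,3)$ we get $J_1=\emptyset$, so $m=1$. The best possible aggregation therefore needs $\Theta(1/\varepsilon)$ GCS cuts, whereas the rounding cut $x_1+x_2\le4$ closes the gap at once.

*Remark 3* The planar example in [7, Theorem 2.4] also has $m=1$. The logarithmic estimate mentioned for it in the arXiv version of [7] should therefore read $\Theta(1/\varepsilon)$. Directly, one round changes its gap from $t$ to $t/(1+t)$.

## 6 Conclusion and future work

For proofs of infeasibility, the rank of aggregated GCS cuts is polynomial in the range of the variables and the input length. Without a restriction on the data it grows like a binomial coefficient, even if each cut uses the integrality of several variables. On a feasible program without a cutoff, the order of the number of cuts in the sublinear case is determined by a sequence of faces of the optimal set.

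Three questions remain open. The two sides of (3) differ for $s=1$ by a factor of about two in the number of variables, and we do not know the base of the exponential growth of $\rho_1(p,p)$. We also do not know the best powers of $p$ and $U$ in Theorem 2. Finally, the derivations of Sect. 5 use knowledge of the optimal face, and it would be useful to find a separation rule that attains the same rates without it.

## References

1. Chen, W.-K., Chen, L., Yang, M.-M., Dai, Y.-H.: Generalized coefficient strengthening cuts for mixed integer programming. J. Glob. Optim. **70**, 289–306 (2018)
2. Marchand, H., Wolsey, L.A.: Aggregation and mixed integer rounding to solve MIPs. Oper. Res. **49**, 363–371 (2001)
3. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
4. Balas, E., Ceria, S., Cornuéjols, G.: A lift-and-project cutting plane algorithm for mixed 0–1 programs. Math. Program. **58**, 295–324 (1993)
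5. Cook, W., Dash, S.: On the matrix-cut rank of polyhedra. Math. Oper. Res. **26**, 19–30 (2001)
6. Owen, J.H., Mehrotra, S.: A disjunctive cutting plane procedure for general mixed-integer linear programs. Math. Program. **89**, 437–448 (2001)
7. Basu, A., Conforti, M., Di Summa, M., Jiang, H.: Complexity of branch-and-bound and cutting planes in mixed-integer optimization. Math. Program. **198**, 787–810 (2023). Numbering as in arXiv:2003.05023
8. Del Pia, A., Weismantel, R.: On convergence in mixed integer programming. Math. Program. **135**, 397–412 (2012)
9. Del Pia, A.: On the rank of disjunctive cuts. Math. Oper. Res. **37**, 372–378 (2012)
10. Bhardwaj, A., Narayanan, V.: A polynomial bound on split rank. arXiv:2611.16231 (2026)
11. Nemhauser, G.L., Wolsey, L.A.: A recursive procedure to generate all cuts for 0–1 mixed integer programs. Math. Program. **46**, 379–390 (1990)
12. Cook, W., Coullard, C.R., Turán, G.: On the complexity of cutting-plane proofs. Discrete Appl. Math. **18**, 25–38 (1987)
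13. Bockmayr, A., Eisenbrand, F., Hartmann, M., Schulz, A.S.: On the Chvátal rank of polytopes in the 0/1 cube. Discrete Appl. Math. **98**, 21–27 (1999)
14. Dillon, T., Varadarajan, N.: Explicit bounds for the layer number of the grid. arXiv preprint (2023)
15. Jeroslow, R.G.: Trivial integer programs unsolvable by branch-and-bound. Math. Program. **6**, 105–109 (1974)
16. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
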